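\documentclass[a4paper,UKenglish,cleveref]{lipics-v2021}

\usepackage{amsmath,amssymb}
\usepackage{xspace}
\usepackage{tikz}

\newcommand{\NP}{\ensuremath{\mathsf{NP}}\xspace}
\newcommand{\Up}{\mathsf{U}}
\newcommand{\Down}{\mathsf{D}}
\newcommand{\Left}{\mathsf{L}}
\newcommand{\Right}{\mathsf{R}}
\newcommand{\decProb}{\textsc{Min-Gathering}\xspace}
\newcommand{\VC}{\textsc{Vertex Cover}\xspace}

\hideLIPIcs
\nolinenumbers

\title{Gathering Particles with Uniform Unit Steps: A Short Proof of NP-Completeness}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Gathering Particles with Uniform Unit Steps}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Computational geometry}
\keywords{tilt models, gathering, NP-completeness, polyominoes, supersequences}

\begin{document}

\maketitle

\begin{abstract}
  We consider particles in a polyomino that all obey the same commands.
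  Each command moves every particle by one pixel unless a wall is in the way, and particles that meet stay together.
  Becker et al.\ showed that it is \NP-complete to decide whether a given number of commands suffices to gather all particles, even in thin polyominoes.

  We give a short, self-contained proof by a direct reduction from \VC.
  The polyomino is a comb in which each edge of the graph becomes a vertical corridor with two unit steps to the side.
  As a comb has no holes, the theorem holds even for polyominoes that are both thin and simple.
\end{abstract}

\section{Introduction}

Microscopic drug carriers can be steered through blood vessels by an external field.
Since the field pushes all of them in the same direction, only the walls of the environment can bring them closer together.
Becker, Fekete, Huang, Keldenich, Kleist, Krupke, Rieck, and Schmidt~\cite{becker} ask how quickly this can be done in a grid, which leads to the following problem.

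\medskip
\noindent\textsc{\underline{Min-Gathering}}

\smallskip
\noindent\textsc{Given:} A polyomino $P$, the pixels of $P$ that hold particles, and a budget $\ell\in\mathbb{N}$.\\
\noindent\textsc{Task:} Determine whether at most $\ell$ commands can bring all particles to one pixel.
\medskip

They prove that this problem is \NP-complete, even for thin polyominoes~\cite[Theorem~1]{becker}.
The purpose of this note is a simpler proof of their theorem.

\subsection{Related work.}
Mahadev et al.~\cite{mahadev} show that polynomially many commands always suffice, by letting one particle chase another.
The hardness proof of Becker et al.~\cite{becker} starts from \textsc{3Sat}.
It places clause gadgets with one arm per literal between two blocks of variable gadgets.
Two distinguished particles travel symmetrically through these blocks, which restricts both the meeting point and the commands.
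Two of their ideas reappear below: the gadgets stand on a common bottom row that is swept at the end, and a remote particle dictates the schedule.

Fekete et al.~\cite{automata} prove that finding shortest gathering sequences is \NP-hard in simple mazes for the different \emph{full tilt} model, where particles slide until they hit a wall.
For unit steps, Funke, Nusser, and Storandt~\cite{funke} give hardness results for solving several separate mazes with one sequence of moves.

Our proof is phrased in terms of common supersequences, a known source of hardness for synchronizing automata~\cite{gerbush} and for flooding games on trees~\cite{fleischer}.
Encoding vertex covers by supersequences goes back to Maier~\cite{maier} and, for two letters, to R\"aih\"a and Ukkonen~\cite{raiha}.
Middendorf~\cite{middendorf} proved hardness for binary words of equal length with exactly two ones each, and the shape of our edge words is borrowed from his result.
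None of these theorems is needed in the proof.

\subsection{Preliminaries.}
A \emph{polyomino} $P$ is a finite set of pixels of $\mathbb{Z}^2$, given as a list, whose \emph{dual graph} is connected; this graph joins pixels that share a side.
We call $P$ \emph{thin} if it contains no $2\times2$ block, and \emph{simple} if no closed walk in $P$ surrounds a pixel outside of~$P$.
If the dual graph is a tree, then $P$ has both properties.

The \emph{commands} $\Up,\Down,\Left,\Right$ send every particle to the adjacent pixel above, below, to the left, and to the right, respectively.
If that pixel is not in $P$, the particle is \emph{blocked} and stays where it is.
Particles never block each other.
A word of commands is a \emph{gathering sequence} if it leaves all particles in the same pixel.
We write $|W|$ for the length of a word $W$ and $W^a$ for its $a$-fold repetition.
A word \emph{contains} $W$ if it has $W$ as a subsequence, not necessarily a consecutive one.

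\VC asks, for a graph $G$ and an integer $k$, whether some set of at most $k$ vertices meets every edge.
Its \NP-completeness~\cite{karp} is the only result we assume.

\subsection{Our Contribution.}
\begin{itemize}
  \item We reprove the theorem of Becker et al.\ with gadgets that are plain monotone paths, specified by two formulas.
  A general observation about trees eliminates the commands $\Up$ and $\Right$ together with the choice of the meeting point.
  A vertex cover can then be read off from three inequalities.
  \item The dual graph of our polyomino is a tree, so hardness extends to thin polyominoes that are also simple.
  We are not aware of an earlier proof of this for unit steps.
  The same instances cover the two variants in~\cite{becker}, prescribed targets and robot localization.
\end{itemize}

\section{\NP-completeness for thin, simple polyominoes}

We turn a graph into a comb with one tooth per edge and one further tooth, the \emph{clock}; see \cref{fig:comb}.
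Emptying the clock into the lower left corner takes the whole budget except for $k$ commands.
Each spare command can select a vertex, and an edge tooth empties in time only if an endpoint of its edge is selected.

\begin{theorem}\label{thm:main}
  \decProb is \NP-complete, even for thin, simple polyominoes.
\end{theorem}

\begin{proof}
  For membership in \NP, it suffices that a shortest gathering sequence has polynomial length.
  We recall the chasing argument~\cite{becker,mahadev}.
  Let $P$ have $N$ pixels, and let $W$ spell a shortest path from one particle to another.
  Apply $W$ repeatedly.
  Each round in which the second particle is never blocked translates both particles by the same nonzero vector, so it is blocked within $N$ rounds.
  In the first such round, it makes fewer than $|W|$ steps from the pixel in which the first particle ends.
  Thus, $N^2$ commands reduce their distance, $N^3$ commands merge them, and $N^4$ commands gather all particles.

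  For hardness, let $(G,k)$ be an instance of \VC with vertices $1,\dots,n$, with $m\geq1$ edges, and with $1\leq k\leq n$.
  Let $H:=\Down^{k+1}$.
  We define the \emph{clock word} $T$ and, for every edge $\{i,j\}$ with $i<j$, the \emph{edge word} $E_{ij}$ by
  \[
    T:=(\Left HH)^n,
    \qquad
    E_{ij}:=H^{2i-1}\,\Left\,H^{2(j-i)-1}\,\Left\,H^{2(n-j)+1}.
  \]
  The \emph{tooth} of a word is a path of pixels whose steps, from its \emph{tip} to its \emph{foot}, spell this word.
  The polyomino $P$ consists of the row $(0,0),\dots,(b,0)$ with $b:=4m$, the $m$ edge teeth with feet $(0,0),(4,0),\dots,(b-4,0)$, and the clock tooth with foot $(b,0)$.
  We put a particle on every pixel and set $\ell:=|T|+b+k$.
  This instance has $\mathcal{O}(mnk)$ pixels and can be built in polynomial time.

  \begin{figure}[ht]
    \centering
    \begin{tikzpicture}[scale=0.34]
      \foreach \x in {0,...,8}
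        \draw[fill=black!25] (\x,0) rectangle ++(1,1);
      \foreach \x/\lo/\hi in {0/1/6,1/6/8,2/8/10,4/1/2,5/2/4,6/4/10}
        \foreach \y in {\lo,...,\hi}
          \draw[fill=black!8] (\x,\y) rectangle ++(1,1);
      \foreach \x/\lo/\hi in {8/1/4,9/4/8,10/8/12}
        \foreach \y in {\lo,...,\hi}
          \draw[fill=orange!35] (\x,\y) rectangle ++(1,1);
      \draw[fill=orange!35] (11,12) rectangle ++(1,1);
      \node[left] at (0,0.5) {$o$};
      \node[right] at (9,0.5) {$(b,0)$};
      \node[above] at (2.5,11) {$E_{12}$};
      \node[above] at (6.5,11) {$E_{23}$};
      \node[right] at (12,12.5) {$T$};
    \end{tikzpicture}
    \caption{The comb for $n=3$, $k=1$, and the edges $\{1,2\}$ and $\{2,3\}$.
    The vertex cover $\{2\}$ gives the gathering sequence $(\Left HH)(\Left H\Left H)(\Left HH)\,\Left^8$, where $H=\Down\Down$.}
    \label{fig:comb}
  \end{figure}

  Each edge tooth spans three columns, so different teeth do not touch.
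  Moreover, every tooth is monotone and ends with $\Down\Down$.
  Hence, the dual graph is a tree, and $P$ is thin and simple.
  We root this tree at $o:=(0,0)$ and call the word that spells the path from a pixel $p$ to $o$ the \emph{route} $w(p)$.
  All routes use only $\Left$ and $\Down$.
  A word over $\{\Left,\Down\}$ is \emph{good} if it has length at most $\ell$ and contains every route.

  \begin{claim}\label{clm:tree}
    Every good word gathers all particles in $o$.
    Conversely, if there is any gathering sequence of length at most $\ell$, then there is a good word.
  \end{claim}

  The children of a pixel lie above it or to its right.
  So a command $\Left$ or $\Down$ advances a particle if it is the next letter of its route, and blocks it otherwise.
  This proves the first part.

  Now let $C$ be a sequence of at most $\ell$ commands that gathers the particles in some pixel~$z$.
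  A walk in a tree traverses, in order, all edges of the path from its start to its end.
  As one particle walks from $o$ to $z$, at least $|w(z)|$ commands of $C$ are $\Up$ or $\Right$.
  Delete every $\Up$ and $\Right$ from $C$ and append $w(z)$; the resulting word $C'$ is no longer than $C$.
  For any pixel~$p$, write $w(p)=A\,w(q)$, where $q$ is the lowest common ancestor of $p$ and $z$.
  As a particle walks from $p$ to~$z$, the word $C$ contains $A$, and it still does after the deletion.
  Since $w(q)$ is a suffix of $w(z)$, the word $C'$ contains $w(p)$.
  Thus, $C'$ is good.

  \begin{claim}\label{clm:cover}
    There is a good word if and only if $G$ has a vertex cover of size at most $k$.
  \end{claim}

  Let $S$ be such a cover.
  Obtain $T_S$ from $T$ by changing the $v$-th factor $\Left HH$ to $\Left H\Left H$ for every $v\in S$.
  Consider an edge $\{i,j\}$ with $i<j$.
  If $i\in S$, take the second $\Left$ of factor~$i$ and the first $\Left$ of factor~$j$.
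  Otherwise, take the first $\Left$ of factor $i+1$ and the second $\Left$ of factor~$j$.
  The numbers of copies of $H$ before, between, and after these two letters are
  \[
    \bigl(2i-1,\ 2(j-i)-1,\ 2(n-j)+2\bigr)
    \quad\text{or}\quad
    \bigl(2i,\ 2(j-i)-1,\ 2(n-j)+1\bigr),
  \]
  respectively.
  So $T_S$ contains every edge word, as well as $T$.
  Therefore, $T_S\,\Left^b$ contains every route, and its length is $|T|+|S|+b\leq\ell$.

  Conversely, let $C$ be good.
  Fix an occurrence in $C$ of $T\,\Left^b$, the route of the clock's tip, and call its letters \emph{regular}.
  At most $k$ letters of $C$ are not regular.
  While reading $C$, let each regular $\Down$ take time $1/(k+1)$, and let all other letters take no time.
  Then $C$ runs from time $0$ to time $2n$, and every regular $\Left$ is read at an even integer time.
  Hence, the set
  \[
    S:=\{\,v : \text{some $\Left$ is read at a time strictly between $2v-2$ and $2v$}\,\}
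  \]
  has at most $k$ elements.
  A stretch of $C$ that contains $H^a$ has at least $a(k+1)-k$ regular letters $\Down$, so it takes time greater than $a-1$.
  For an edge $\{i,j\}$ with $i<j$, the two letters $\Left$ of an occurrence of $E_{ij}$ in $C$ are therefore read at times $s$ and $t$ with
  \[
    s>2i-2,\qquad t-s>2(j-i)-2,\qquad 2n-t>2(n-j).
  \]
  If $s<2i$, the first inequality gives $i\in S$.
  If $s\geq 2i$, the other two give $2j-2<t<2j$, so $j\in S$.
  Thus, $S$ is a vertex cover.
  The two claims together prove the theorem.
\end{proof}

By \cref{clm:tree}, our instances can be gathered within the budget if and only if they can be gathered in $o$ within the budget.
Prescribing the meeting point also keeps the problem in \NP, because gathered particles reach any pixel with fewer than $N$ further commands.

\begin{corollary}
  \decProb with a prescribed target pixel is \NP-complete, even for thin, simple polyominoes.
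\end{corollary}

In \textsc{Tilt Robot Localization}~\cite{becker}, a robot without sensors starts at an unknown pixel of $P$, and at most $\ell$ commands must take it to a position that does not depend on its start.
This is \decProb with a particle on every pixel, as in our reduction.

\begin{corollary}
  \textsc{Tilt Robot Localization} is \NP-complete, even for thin, simple polyominoes.
\end{corollary}

\section{Conclusions}

Gathering with few unit steps is hard even when the workspace is a tree of monotone corridors.
In our comb, every particle has just one path to the root, and the whole difficulty lies in interleaving these paths.

The number of teeth grows with the input graph.
Our argument leaves open whether the problem remains hard without any branching, that is, when the dual graph is a single winding path.

\end{document}
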